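# Sponsored Technologies of Unknown Merit and the Probability of Lock-in

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two technologies give high or low payoffs with unknown probabilities. Their returns are non-negative, bounded and non-decreasing with use. Each belongs to a sponsor, and the sponsors compete in prices for short-lived adopters. We prove three results on all cautious Markov equilibria. First, for every prior and every discount factor $\delta$, the gain that an equally informed central authority could obtain by reversing a lock-in tends to zero. Second, the market realizes at least 36 per cent of the authority's surplus, and its loss per period vanishes as $\delta\to1$. Third, under regularity conditions on the prior and the returns, the inferior technology is locked in with probability at most $(1-\delta)^{\beta\gamma+o(1)}$, for explicit $\gamma>1$ and $\beta\in[1,2]$. If that technology has a long head start, this exponent is exact and the authority's exponent is $\gamma$. Sponsorship then doubles the exponent under constant returns, and leaves it unchanged under power-law learning-by-doing.

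## 1. INTRODUCTION

This paper asks whether a market remains liable to lock in an inferior technology when the competing technologies are sponsored, that is, priced by their owners.

Arthur (1989) and David (1985) argued that increasing returns allow early accidents to decide which technology prevails. Rothschild (1974) showed that optimal experimentation can also end in a permanent mistake. Agliardi (1991) and Cowan (1991) combined the two forces in a bandit problem. Agliardi concluded that central control does not remove the risk of a wrong choice, and argued that stronger learning effects increase it. Her technologies are explicitly unsponsored.

The main objection to this literature concerns that restriction. Liebowitz and Margolis (1990, 1995) contend that the owner of a promising technology will pay to have it adopted. On their view, markets make errors of ignorance, but not errors that could be remedied with the information available.

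Several special cases are understood. Katz and Shapiro (1986) study sponsors in two periods with known merits. With known learning curves, Hagiu and Wright (2023) find that duopoly pricing is efficient. Besanko, Doraszelski and Kryukov (2019) find small losses in a model with differentiated products. With unknown merits, Bergemann and Välimäki (1996) prove efficiency for a single long-lived buyer. The closest precedent is Bergemann and Välimäki (2000), who find excessive experimentation when buyers are small. They solve explicitly a model with constant returns, in which a product of two possible qualities faces a known rival.

We treat short-lived adopters in Agliardi's setting. Both merits are unknown, possibly correlated, and both technologies improve with use. Propositions 1 and 2 support the contention of Liebowitz and Margolis for two sponsors: lock-in is not remediable in the limit, and the loss of surplus is uniformly bounded.

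Proposition 3 compares probabilities of error. For regular priors it bounds the sponsored market's probability of a wrong lock-in, and the bound is exact when the inferior technology is an incumbent. In that case, under constant returns, the market's probability is roughly the *square* of the authority's. The exponent falls back to the authority's as learning-by-doing becomes more persistent. Agliardi's thesis thus acquires a sharp form in the sponsored market.

Three borrowed or related ideas should be credited. Inequality (6) below is a stochastic version of the declining-price lemma of Gale and Stegeman (2001). Lemma 3 sums one firm's profit along the path on which its rival always wins. Ahunbay and Vetta (2020) use such sums to bound the inefficiency of deterministic sequential auctions. The number $\gamma$ appears in the regret tails studied by Fan and Glynn (2021).

Section 2 sets out the model and three lemmas. Section 3 deals with monopoly and surplus, and Section 4 with the probability of error. Section 5 concludes.

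## 2. THE MODEL

In each period $t=0,1,\dots$ a new adopter chooses technology A or B. Throughout, $i$ and $j$ denote different technologies. If $i$ has been adopted $n$ times before, it yields $H_i(n)$ with probability $\Pi_i$ and $L_i(n)$ otherwise.

**Assumption 1.** The functions $H_i$ and $L_i$ are non-decreasing, and $0\le L_i(n)\le H_i(n)\le1$. Their limits are $\bar H_i$ and $\bar L_i$.

**Assumption 2.** There is a common prior for $(\Pi_A,\Pi_B)$ on $(0,1)^2$. Outcomes are independent given $(\Pi_A,\Pi_B)$. Everyone observes each adoption and whether its outcome is high or low.

No independence of merits or concavity of learning curves is assumed. An adopter maximizes his expected return less the price. A sponsor maximizes expected profit with discount factor $\delta\in(0,1)$. We write $\varepsilon=1-\delta$.

A technology *achieves a monopoly* if it is adopted in all but finitely many periods. We call A *established* if $\Pi_A$ is known and $H_A,L_A$ are constant.

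### 2.1. PRELIMINARIES

Put $R_i(n)=\Pi_iH_i(n)+(1-\Pi_i)L_i(n)$. The long-run return is $\Theta_i=\lim_nR_i(n)$. The learning that remains after $n$ adoptions is at most
$$c(n)=\max_i\max\{\bar H_i-H_i(n),\ \bar L_i-L_i(n)\},$$
which decreases to zero.

The *record* of $i$ is $(n_i,k_i)$, its numbers of adoptions and of high outcomes. The state $z$ is the pair of records. We write $E_z$ and $\Pr_z$ for expectation and probability under the posterior at $z$, and $\Pr_\pi$ for probability when $(\Pi_A,\Pi_B)$ has the true value $\pi=(\pi_A,\pi_B)$. We may regard each technology's sequence of outcomes as drawn in advance.

Define
$$r_i(z)=E_zR_i(n_i),\qquad \ell_i(z)=E_z[R_i(n_i+1)-R_i(n_i)],\qquad \eta_i(z)=E_z(\Theta_i-R_j(n_j))^+ .$$
These are the current return of $i$, its next improvement, and its potential advantage over $j$.

For bounded $f$, let $T_if(z)$ be $\delta$ times the expectation of $f$ after one more adoption of $i$. The order of two observations does not affect the law of the resulting state, so
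$$T_AT_B=T_BT_A .$$
The positive operator $G_i=\sum_{n\ge0}T_i^n$ is the inverse of $I-T_i$. The value of adopting $i$ forever is $U_i=G_ir_i$. Iterated expectations and Assumption 1 give

$$T_ir_i=\delta(r_i+\ell_i),\quad T_jr_i=\delta r_i,\quad T_jU_i=\delta U_i,\quad T_i\eta_i=\delta\eta_i,\quad T_j\eta_i\le\delta\eta_i, \tag{1}$$

$$E_z\Theta_i-c(n_i)\le r_i\le\varepsilon U_i\le E_z\Theta_i. \tag{2}$$

Our benchmark is a central authority with the same information and discount factor. Its value $W$ is the bounded solution of $W=\max_i(r_i+T_iW)$.

### 2.2. THE CHOICE OF PRICES

The sponsors simultaneously post prices $p_i(z)$, which may be negative. Production costs are included in the returns. Let $V_i(z)$ be the expected discounted profit of sponsor $i$.

The successful sponsor raises its price until the adopter is indifferent, and must prefer selling to conceding. Following Bergemann and Välimäki (1996), we require the unsuccessful sponsor to be *cautious*: its price leaves it indifferent between selling and not selling. This excludes offers that their author would regret having accepted.

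Accordingly, a cautious Markov equilibrium, henceforth an *equilibrium*, assigns an adopted technology to every state and has bounded functions $p_i,V_i$ such that

$$r_A-p_A=r_B-p_B, \tag{3}$$

$$V_i=p_i+T_iV_i, \tag{4}$$

$$V_i\ge T_jV_i,\quad\text{with equality where } j \text{ is adopted}. \tag{5}$$

Let $z_t$ be the equilibrium path from $z$. Let $\chi_i(t)$ indicate that $i$ is adopted at date $t$, and put $N_i(t)=\sum_{s\le t}\chi_i(s)$. Profits and total surplus are
$$V_i(z)=E_z\sum_t\delta^t\chi_i(t)p_i(z_t),\qquad S(z)=E_z\sum_t\sum_i\delta^t\chi_i(t)r_i(z_t).$$

**Lemma 1.** *An equilibrium exists. In every equilibrium $V_i\ge0$, $p_i\le r_i$, and*

$$p_i\le T_jp_i\quad\text{where } j \text{ is adopted}. \tag{6}$$

*Proof.* STEP 1. By (5), $V_i\ge T_j^nV_i\to0$. Let $D_i=(I-T_j)V_i\ge0$. By (4) and commutation, $(I-T_j)p_i=(I-T_i)D_i$. Where $j$ is adopted we have $D_i=0$, so the right side is $-T_iD_i\le0$. This proves (6).

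STEP 2. Let $b$ be the common value in (3). Where $j$ is adopted,
$$b-T_jb=\varepsilon r_i-(p_i-T_jp_i)\ge0 .$$
Iterating along the equilibrium path gives $b\ge0$, that is, $p_i\le r_i$.

STEP 3. Fix a horizon $N$. Where $n_A+n_B\ge N$, put $p_i=V_i=0$ and let A be adopted. Work backwards through the other states. Set $o_i=r_i+T_iV_i-T_jV_i$, let a technology with the larger $o_i$ be adopted, and put
$$p_i=r_i-\min(o_A,o_B),\qquad V_i=p_i+T_iV_i .$$
Then $V_i-T_jV_i=o_i-\min(o_A,o_B)$. Hence (4), (5) and the conclusions of Step 1 hold everywhere. Also (3) holds before the horizon, and $|p_A-p_B|\le1$ everywhere.

If $\bar p$ is the largest price, (6) gives $\bar p\le1+\delta\bar p$. Therefore $0\le V_i=G_ip_i\le\varepsilon^{-2}$ and $|p_i|\le\varepsilon^{-2}$, for every $N$. Let $N\to\infty$ along a diagonal subsequence on which choices, prices and profits converge at every state. Each of (3)–(5) involves finitely many states, so the limit is an equilibrium. ∎

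Since $p_i\le r_i$, an option to abstain would not attract any adopter.

**Lemma 2.** *Let $f_i=\varepsilon(r_i-r_j)-\delta\ell_i$. In every equilibrium,*

$$V_i(z)\le E_z\sum_t\delta^t\chi_i(t)N_i(t)f_i(z_t)\le\eta_i(z)/\varepsilon. \tag{7}$$

*Proof.* Where $j$ is adopted, $(I-T_j)p_i\le0$. Where $i$ is adopted, (3), (6) and (1) give
$$(I-T_i)p_i=(I-T_i)p_j+(I-T_i)(r_i-r_j)\le f_i .$$
Iterating from date $s$,
$$\delta^sp_i(z_s)\le E_z\Big[\sum_{t\ge s}\delta^t\chi_i(t)f_i(z_t)\,\Big|\,z_0,\dots,z_s\Big].$$
Multiply by $\chi_i(s)$, take expectations and sum over $s$. This gives the first inequality.

For the second, $f_i\le\varepsilon\eta_i$, and $E_z\eta_i(z_t)\le\eta_i(z)$ by (1). Moreover $N_i(t)\le t+1$ and $\sum_t(t+1)\delta^t=\varepsilon^{-2}$. ∎

**Lemma 3.** *In every equilibrium,*

$$U_A+\varepsilon G_AV_B=U_B+\varepsilon G_BV_A. \tag{8}$$

*The common value $u$ satisfies $(I-T_i)u=r_i+\varepsilon V_j$ for both $i$, and $u\ge W$.*

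*Proof.* By (3) and (4), $r_A-(I-T_A)V_A=r_B-(I-T_B)V_B$. Apply $\varepsilon G_AG_B$. The operators commute and $\varepsilon G_jU_i=U_i$, which yields (8).

Applying $I-T_i$ to $u=U_i+\varepsilon G_iV_j$ gives the second assertion. Thus $u\ge r_i+T_iu$ for both $i$. Iterating along any policy shows that $u$ is at least its value. ∎

## 3. WHEN DOES A SPONSOR ACHIEVE A MONOPOLY?

The first result shows that the market settles on one technology, and that it does so only where the authority would eventually have nothing to gain by intervening.

**PROPOSITION 1.** *Under Assumptions 1 and 2, the following hold in every equilibrium and from every initial state.*

*(i) Technology $i$ is adopted only at states where*

$$\eta_i\ge\varepsilon^2(r_j-r_i)+\varepsilon\delta\ell_i. \tag{9}$$

*Under the prior, some technology achieves a monopoly almost surely on $\{\Theta_A\ne\Theta_B\}$.*

*(ii) For every $\pi\in(0,1)^2$, $\Pr_\pi$-almost surely on the event that A achieves a monopoly,*
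$$0\le W(z_t)-U_A(z_t)\le u(z_t)-U_A(z_t)\longrightarrow0 .$$
*The same is true of B.*

*Proof.* STEP 1. If $i$ is adopted at $z$, separate the term $t=0$ in (7) and bound the others as before. This gives $0\le V_i\le f_i+\eta_i/\varepsilon$, which is (9).

On the event that both technologies are adopted infinitely often, the history determines $(\Pi_A,\Pi_B)$. By martingale convergence, $r_i(z_t)\to\Theta_i$ and $\eta_i(z_t)\to(\Theta_i-\Theta_j)^+$ there. If $\Theta_i<\Theta_j$, then (9) eventually fails, a contradiction.

STEP 2. Call $z$ *$M$-closed* if A is adopted at every state obtained from $z$ by fewer than $M$ adoptions of A. At such a state, $V_B=T_A^MV_B\le\delta^M/\varepsilon$.

From a state that is not $M$-closed, B is subsequently adopted with $\Pr_\pi$-probability at least $\min(\pi_A,1-\pi_A)^M$. On the event that B is never adopted after date $s$, the conditional probability of an adoption of B after $s$ tends to zero, by Lévy's zero-one law. Hence, if A achieves a monopoly, $z_t$ is eventually $M$-closed for each $M$. It follows that $V_B(z_t)\to0$.

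By (5), (7) and (8),
$$u-U_A=\varepsilon\sum_nT_A^nV_B\le\varepsilon\sum_n\min(V_B,\ \delta^n/\varepsilon).$$
Dominated convergence completes the proof. ∎

When A is established, $W$ depends only on the record of B. Part (ii) then says that the sponsors abandon B only at records where abandonment is optimal. If the authority breaks ties in favour of A, it abandons B on every outcome sequence on which the sponsors do. This comparison holds at every $\delta$.

The authority obeys a counterpart of (9). The return of any policy at date $t$ has conditional mean, given the parameters and the past, at most $R_A(n_A+t)+(\Theta_B-R_A(n_A))^+$. Hence $W\le U_A+\eta_B/\varepsilon$. If B is optimal, then
$$U_A\le W=r_B+T_BW\le r_B+\delta U_A+\eta_B/\varepsilon .$$
By (2), the authority therefore adopts B only where

$$\eta_B\ge\varepsilon(r_A-r_B). \tag{10}$$

The shortfall $r_A-r_B$ has weight $\varepsilon$ in (10) but only $\varepsilon^2$ in (9). Intuitively, if a trial of B is going to occur, undercutting it merely postpones it. Sponsor A therefore keeps its price near the margin it expects after the trial. Sponsor B pays only the interest on the shortfall, together with the amount $\ell_B$ by which the trial erodes that margin.

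We next show that this distortion has a limited cost.

**PROPOSITION 2.** *Under Assumptions 1 and 2, in every equilibrium and at every state:*

*(i) $S\ge(\tfrac12-e^{-2})W\ge0.36\,W$.*

*(ii) For every integer $N\ge1$, with $\zeta=2N\varepsilon+N^{-1/2}+c(N)$,*
$$\varepsilon(W-S)\le E_z\max(\Theta_A,\Theta_B)-\varepsilon S\le3\zeta^{1/4}+2\zeta .$$
*In particular, $\varepsilon(W-S)\to0$ as $\delta\to1$, uniformly over priors, states and equilibria.*

*Proof.* STEP 1. Iterating the equation for $u$ in Lemma 3 along the equilibrium path gives
$$u=S+\varepsilon\sum_iE_z\sum_t\delta^t\chi_j(t)V_i(z_t).$$
Expand $V_i(z_t)$ as a sum of later prices and use $p_i\le r_i$. We obtain
$$W\le u\le\sum_iE_z\sum_s\delta^s\chi_i(s)r_i(z_s)\,[1+\varepsilon N_j(s)] .$$

When $\chi_i(s)=1$ we have $s=N_i(s)-1+N_j(s)$. For $k\ge0$,
$$\delta^k(1+\varepsilon k)\le2\delta^k+e^{-2},$$
because $\delta^k\le e^{-\varepsilon k}$ and $(x-1)^+e^{-x}\le e^{-2}$. Consequently
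$$W\le2S+e^{-2}\sum_iE_z\sum_s\delta^{N_i(s)-1}\chi_i(s)r_i(z_s).$$
Inside the expectation, $r_i(z_s)$ may be replaced by $R_i(n_i+N_i(s)-1)$. The $i$-th expectation is thus at most $U_i\le W$. This proves (i).

STEP 2. The authority could try each technology $N$ times, estimate $\Theta_i$ from the observed frequency, and keep the technology with the higher estimate. Each estimate has mean absolute error at most $1/(2\sqrt N)$. Hence
$$\varepsilon W\ge E_z\max(\Theta_A,\Theta_B)-\zeta .$$

Suppose that $n_A\ge N$ at $z$. Put $\Delta=\Theta_B-\Theta_A$ and $v=\varepsilon V_B(z)\le\eta_B$. Note that $E_z\Delta^+\le\eta_B\le E_z\Delta^++c(N)$. Using (1), (2), (5) and Lemmas 2 and 3,
$$\eta_B-2\zeta\le\varepsilon(u-U_A)\le\varepsilon\sum_n\min(v,\delta^n\eta_B)=\eta_B-\varepsilon\sum_n(\delta^n\eta_B-v)^+ .$$
Since $\delta^n\eta_B\ge\eta_B-n\varepsilon$, the subtracted term is at least $(\eta_B-v)^2/2$. Therefore

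$$v\ge E_z\Delta^+-2\sqrt\zeta. \tag{11}$$

STEP 3. Keep $n_A\ge N$ and define
$$\sigma_i=\varepsilon\sum_t\delta^t\chi_i(t),\qquad X_i=\varepsilon^2\sum_t\delta^t\chi_i(t)N_i(t).$$
Then $\sigma_A+\sigma_B=1$ and $X_A+X_B\le1$. Expanding the square shows that $\sigma_i^2\le2X_i$.

By (7) and (2), $v\le E_z[X_B\Delta]+c(N)$. Together with (11) and $c(N)\le\sqrt\zeta$, this gives
$$E_z[X_A\Delta^++X_B\Delta^-]\le3\sqrt\zeta .$$
Now
$$\max(\Theta_A,\Theta_B)-\sigma_A\Theta_A-\sigma_B\Theta_B=\sigma_A\Delta^++\sigma_B\Delta^- .$$
The square of this quantity is at most $2(X_A\Delta^++X_B\Delta^-)$, so its mean is at most $3\zeta^{1/4}$.

At most $2N$ periods use a technology with fewer than $N$ earlier adoptions. Hence $\varepsilon S\ge E_z[\sigma_A\Theta_A+\sigma_B\Theta_B]-\zeta$. This proves the bound $3\zeta^{1/4}+\zeta$ when $n_A\ge N$, and by symmetry when $n_B\ge N$.

From any state, one of these conditions holds after $2N$ periods, and the delay costs at most $2N\varepsilon\le\zeta$. Finally, $\varepsilon W\le E_z\max(\Theta_A,\Theta_B)$, and $N=\lceil\varepsilon^{-2/3}\rceil$ makes $\zeta\to0$. ∎

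Without sponsors, Proposition 1(ii) and both parts of Proposition 2 fail. Let A always pay a small $\alpha>0$, and let B pay $0$ once and $1$ thereafter. At zero prices adopters choose A forever, and $S/W\le\alpha/\delta$.

## 4. LOCK-IN TO THE INFERIOR TECHNOLOGY

We now fix true probabilities $\pi\in(0,1)^2$ under which A is inferior, and ask how likely it is to take the market. Let $a=\pi_A\bar H_A+(1-\pi_A)\bar L_A$.

**Assumption 3.** The prior is $g(s_A,s_B)\,\mu(ds_A)\,ds_B$. Here $g$ lies between two positive constants, and $\mu$ is a probability on $(0,1)$ whose support contains $\pi_A$.

This includes every continuous positive joint density on the closed square. It also allows $\Pi_A$ to be known.

**Assumption 4.** We have $\bar L_B<a<\pi_B\bar H_B+(1-\pi_B)\bar L_B$. The increments
$$d(n)=H_B(n+1)-H_B(n)+L_B(n+1)-L_B(n)$$
have a decay rate $\kappa=\lim_n-\frac1n\log d(n)\in[0,\infty]$, where $\log0=-\infty$.

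The inequalities say that B is better than A but could conceivably be worse. A smaller $\kappa$ means more persistent learning-by-doing.

Define the break-even probability $q\in(0,\pi_B)$ by $q\bar H_B+(1-q)\bar L_B=a$, and put
$$\lambda=-\log(1-q),\qquad \gamma=\frac{\log(1-\pi_B)}{\log(1-q)}>1,\qquad \beta=\frac{\lambda}{\lambda-\min(\kappa,\lambda/2)}\in[1,2].$$

We allow A a *head start* of $m=m(\delta)\ge0$ publicly observed adoptions before B enters. For each $\delta$ select any equilibrium, and any optimal rule for the authority that is a function of the state. Let $\Phi$ and $\Phi^*$ be the respective $\Pr_\pi$-probabilities that A achieves a monopoly. Write $\Lambda=\log(1/\varepsilon)$.

**PROPOSITION 3.** *Let Assumptions 1–4 hold, and let $\delta\to1$.*

*(i) For any head start, including none,*
$$\Phi\le\varepsilon^{\beta\gamma+o(1)},\qquad \Phi^*\le\varepsilon^{\gamma+o(1)} .$$

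*(ii) If $m/\Lambda\to\infty$, or if A is established, both bounds are equalities.*

*(iii) If $\Pi_A$ and $\Pi_B$ are independent under the prior and the authority uses the Gittins index rule, then $\Phi^*=\varepsilon^{\gamma+o(1)}$ for any head start.*

*Thus $\Phi=(\Phi^*)^{\beta+o(1)}$ in case (ii), and $\Phi\le(\Phi^*)^{\beta+o(1)}$ in case (iii).*

*Proof.* Fix a small $\rho>0$. Below, $C$ denotes constants that may depend on $\rho$ and the primitives, but not on $\delta$, the state or the equilibrium. We take $\varepsilon$ small. Let
$$K(x,s)=x\log\frac xs+(1-x)\log\frac{1-x}{1-s},$$
and let $K_+(x,s)$ equal $K(x,s)$ for $x\le s$ and zero otherwise.

STEP 1. *Posteriors.* For a record $y=(n,k)$ of B, put $x=k/n$, with $x=0$ if $n=0$. By Assumption 3, the posterior is within constant factors of a product measure. Its factors are $\mu$ updated by the record of A, and the $\mathrm{Beta}(k+1,n-k+1)$ law. Hence $\Pr_z(\Pi_B>s)$ is within constant factors of the Beta tail
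$$\tau_y(s)=\Pr\{\mathrm{Bin}(n+1,s)\le k\}.$$
This tail lies between $(1-s)\Pr\{\mathrm{Bin}(n,s)\le k\}$ and $\Pr\{\mathrm{Bin}(n,s)\le k\}$. The standard binomial estimates give

$$\frac{1-s}{n+1}\,e^{-nK_+(x,s)}\le\tau_y(s)\le e^{-nK_+(x,s)}. \tag{12}$$

Furthermore, for each $\xi>0$, almost surely along the outcome sequence of A,

$$\Pr\nolimits_z(|\Pi_A-\pi_A|>\xi)\le e^{-\xi^2n_A/3}\quad\text{for all large } n_A \text{ and all } y. \tag{13}$$

Indeed, the likelihood of $s$ is proportional to $e^{-n_AK(k_A/n_A,\,s)}$, and $k_A/n_A\to\pi_A$. The divergence eventually exceeds $\xi^2$ wherever $|s-\pi_A|>\xi$, by Pinsker's inequality. It is eventually below $\xi^2/2$ on a fixed neighbourhood of $\pi_A$, which has positive $\mu$-measure.

STEP 2. *An inequality valid at every state.* Put $Y=u-U_A$ and $h=r_B-\varepsilon U_A\in[-1,1]$. We have $Y\ge(U_B-U_A)^+$ and $Y=\varepsilon G_AV_B$. By (1), (2) and (7),
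$$h^+/\varepsilon\le Y\le\eta_B/\varepsilon .$$

Lemma 3 gives $(I-T_B)Y=h+\varepsilon V_A\ge-1$. Also $(I-T_B)Y\ge-T_BY\ge-\eta_B/\varepsilon$. Applying $I-T_B$ once more and using (5),
$$(I-T_B)^2Y\ge(I-T_B)h=\varepsilon h-\delta\ell_B\ge-\varepsilon-d(n_B).$$

For every $M\ge1$, induction shows that
$$I=\sum_{t<M}(t+1)T_B^t(I-T_B)^2+MT_B^M(I-T_B)+T_B^M .$$
Apply this identity to $Y$. Let $d^*(n)=\sup_{s\ge n}d(s)$, and let $z'$ be the state after $M$ further adoptions of B. Then

$$Y(z)\ge-M^2[\varepsilon+d^*(n_B)]-M\,E_z\min\{1,\eta_B(z')/\varepsilon\}+\frac{\delta^M}{\varepsilon}E_zh^+(z'). \tag{14}$$

STEP 3. *Records at which B can be abandoned.* Take $M=\lceil3\Lambda/(2\rho^2)\rceil$, so that $\delta^M\ge\frac12$. Let $F$ be the frequency of high outcomes in the $M$ further trials. By Hoeffding's inequality, each of the events $F-\Pi_B\ge\rho$ and $F-\Pi_B\le-\rho$ has probability at most $\varepsilon^3$, given the parameters.

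Put $\omega(z)=E_z|\Theta_A-a|+c(n_A)$ and $D=\bar H_B-\bar L_B>0$. Then $\Theta_B-a=D(\Pi_B-q)$, and we may assume $c(M)\le D\rho$. By (2) and iterated expectations,

$$
\begin{aligned}
E_zh^+(z')&\ge E_z[\Theta_B-a-c(M);\ F>q+2\rho]-\omega(z)\\
&\ge D\rho\Pr\nolimits_z(\Pi_B>q+3\rho)-2\varepsilon^3-\omega(z).
\end{aligned}
\tag{15}
$$

For the second line, the integrand is at least $2D\rho$ when $\Pi_B>q+3\rho$, non-negative when $\Pi_B\ge q+\rho$, and at least $-2$ always.

Splitting according to whether $F>q-\rho$ gives likewise
$$E_z\min\{1,\eta_B(z')/\varepsilon\}\le\Pr\nolimits_z(\Pi_B>q-3\rho)+\varepsilon^3+\frac{\varepsilon^3+\omega(z)}{\varepsilon}.$$

Suppose A achieves a monopoly and the final record of B is $y=(n,k)$. As $t\to\infty$ with $\delta$ fixed, $Y(z_t)\to0$ by Proposition 1, and $\omega(z_t)\to0$ by (13). Substituting the last two estimates in (14), we find that almost surely

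$$\tau_y(q+3\rho)\le C\varepsilon\Lambda^2\,[\,\varepsilon+d^*(n)+\tau_y(q-3\rho)\,]. \tag{16}$$

STEP 4. *The upper bounds.* We bound the probability that the outcome sequence of B ever has a record satisfying (16). Put $q'=(q+\pi_B)/2$ and $C_1=2\gamma/K(q',\pi_B)$. Assume $3\rho<\min(q/2,\,q'-q)$.

First let $n>C_1\Lambda$. If $x\ge q'$, Markov's inequality gives $\tau_y(s)\ge(1-s)(1-s/q')$ at $s=q+3\rho$. This positive constant contradicts (16). Thus $x<q'$, and these records have total probability at most
$$\sum_{n>C_1\Lambda}e^{-nK(q',\pi_B)}\le C\varepsilon^{2\gamma}.$$

Next let $n\le C_1\Lambda$, and put $J=nK_+(x,q)/\Lambda$. On $[q/2,q']$ the function $K_+(x,\cdot)$ is Lipschitz, uniformly in $x$. Hence $nK_+(x,q\pm3\rho)/\Lambda$ differs from $J$ by at most $C_2\rho$, where $C_2$ does not depend on $\rho$.

Choose $0<\kappa'<\min(\kappa,\lambda/2)$, or $\kappa'=0$ if $\kappa=0$. Since $K_+(x,q)\le\lambda$, we have $n\ge J\Lambda/\lambda$. Therefore $d^*(n)\le Ce^{-\kappa'n}\le C\varepsilon^{\kappa'J/\lambda}$. By (12) and (16),
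$$\varepsilon^{J+C_2\rho}\le C\Lambda^3\varepsilon\,[\,\varepsilon+\varepsilon^{\kappa'J/\lambda}+\varepsilon^{J-C_2\rho}\,].$$
For small $\varepsilon$ this implies $J\ge1+\min(1,\kappa'J/\lambda)-3C_2\rho$. Hence
$$J\ge J_0:=\frac{\lambda}{\lambda-\kappa'}-6C_2\rho .$$
For small $\rho$ we have $J_0>0$, so $x<q$.

The function $K(x,\pi_B)-\gamma K(x,q)$ vanishes at $x=0$ and is positive at $x=q$. It is concave, since its second derivative is $(1-\gamma)/[x(1-x)]$. It is therefore non-negative on $[0,q]$. Each record in question thus has probability at most
$$e^{-nK(x,\pi_B)}\le\varepsilon^{\gamma J_0},$$
and there are at most $C\Lambda^2$ of them. Letting $\varepsilon\to0$, then $\rho\to0$ and $\kappa'\to\min(\kappa,\lambda/2)$, proves the bound on $\Phi$.

For the authority, put $Y^*=W-U_A$. At an $M'$-closed state of its rule, $Y^*\le\delta^{M'}/\varepsilon$. So $Y^*(z_t)\to0$ when A achieves a monopoly, as in Proposition 1. Since $Y^*\ge h+T_BY^*$ and $Y^*\ge h^+/\varepsilon$,
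$$Y^*(z)\ge-M+\delta^ME_zh^+(z')/\varepsilon .$$
By (15), the final record satisfies $\tau_y(q+3\rho)\le C\varepsilon\Lambda$. The preceding count, with $\kappa'=0$, bounds $\Phi^*$. This proves (i).

STEP 5. *The lower bounds in (ii).* Put $a'=a-D\rho\in(\bar L_B,a)$ and $\lambda'=-\log(1-q+\rho)$. Suppose $m/\Lambda\to\infty$. By (13), there is an event of probability at least $\frac12$, determined by the outcomes of A, on which
$$\Pr\nolimits_z(R_A(n_A)<a')\le\varepsilon^3$$
at every state reached after entry. If A is established, this always holds.

At such a state, if B has the record $(n,0)$ with $n$ large, Step 1 gives
$$\eta_B\le Ce^{-\lambda'n}+\varepsilon^3,\qquad r_A-r_B\ge\tfrac12(a'-\bar L_B),\qquad \ell_B\ge\frac{d(n)}{Cn}.$$
Here we used that $E_z\Pi_B$ is of order $1/n$.

Fix $\beta'>\beta$ and take $n=\lceil\beta'\Lambda/\lambda\rceil$. There are two cases.

- If $\beta=2$, choose $\rho$ so that $\beta'\lambda'/\lambda>2$. Then $e^{-\lambda'n}=o(\varepsilon^2)$.
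- If $\beta<2$, choose $\rho$ so that $\beta'(\lambda'-\kappa)/\lambda>1$. Since $d(n)=e^{-\kappa n+o(n)}$, we get $e^{-\lambda'n}=o(\varepsilon d(n)/n)$.

In both cases (9) fails for B. So if the first $n$ outcomes of B are low, B is adopted at most $n$ times. The two outcome sequences are independent under $\Pr_\pi$, and therefore
$$\Phi\ge\tfrac12(1-\pi_B)^n=\varepsilon^{\beta'\gamma+o(1)} .$$
Now let $\beta'\downarrow\beta$.

For the authority, take any $\beta'>1$ and choose $\rho$ so that $\beta'\lambda'/\lambda>1$. Then $\eta_B=o(\varepsilon)$, so (10) fails. The same argument gives $\Phi^*\ge\varepsilon^{\gamma+o(1)}$.

STEP 6. *The lower bound in (iii).* We use the index theorem (Gittins, 1979). For independent Markov arms with bounded returns and geometric discounting, it is optimal always to adopt an arm of highest index
$$\nu_i=\sup_{\theta\ge1}\ E\sum_{t<\theta}\delta^tr_i\Big/E\sum_{t<\theta}\delta^t .$$
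Here $\theta$ ranges over stopping times, possibly infinite, of successive adoptions of $i$ alone.

Take $a'$ and $n$ as for the authority in Step 5. At the record $(n,0)$ of B, every stopping time satisfies
$$E\sum_{t<\theta}\delta^t(r_B-a')\le\bar L_B+C/n-a'+Ce^{-\lambda'n}/\varepsilon<0 .$$
Hence $\nu_B\le a'$ there.

Along the outcome sequence of A, $r_A\to a$ almost surely. Choose $m_0$ so that, with probability at least $\frac12$, we have $\nu_A\ge r_A>a'$ at all its records of length at least $m_0$.

At each of the finitely many shorter records, the posterior gives positive probability to $\Theta_A>a'$. By martingale convergence, $E(r_A-a')^+>0$ after some fixed number $M_0$ of further trials. Make those trials, and continue forever exactly when $r_A>a'$. By (2), this rule has
$$E\sum_{t<\theta}\delta^t(r_A-a')\ge-M_0+\frac{\delta^{M_0}}{C\varepsilon}>0 .$$

Thus, with probability at least $\frac12$, we have $\nu_A>a'$ along the whole sequence. On this event, $n$ initial low outcomes of B give A a monopoly. Letting $\beta'\downarrow1$ proves (iii). ∎

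**TABLE 1.** Exponent of $1-\delta$ in the probability of wrong lock-in, in case (ii)

| Improvement of the superior technology | Sponsors | Authority |
|---|---|---|
| None, or ending after finitely many adoptions | $2\gamma$ | $\gamma$ |
| Geometric, $\kappa\ge\lambda/2$ | $2\gamma$ | $\gamma$ |
| Geometric, $0<\kappa<\lambda/2$ | $\gamma\lambda/(\lambda-\kappa)$ | $\gamma$ |
| Power law, $\kappa=0$ | $\gamma$ | $\gamma$ |

For given long-run returns, the persistence of learning has no effect on the authority's exponent. It can halve the exponent of the sponsored market.

## 5. CONCLUSION

With two cautious sponsors, short-lived adopters do not produce a lock-in that an equally informed authority could profitably reverse in the long run. Mistakes due to bad luck remain. Under the conditions of Proposition 3(ii) or (iii), and with patient sponsors, they are much rarer than under central control whenever improvements die out at least geometrically.

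This does not make the market better than the authority, which maximizes surplus by construction. The market obtains its accuracy from trials that the authority would not find worthwhile. Proposition 2 bounds the resulting loss. For policy, the implication is that reviving abandoned technologies offers little when both are sponsored, although it can offer a great deal when neither is.

Some questions remain open. When both merits are unknown and there is no long head start, we have proved only the upper bound on the sponsors' probability of error. We do not claim that the constant $\frac12-e^{-2}$ is the best possible, or that the equilibrium is unique. Finally, identity (8) relies on there being exactly two sponsors.

## REFERENCES

Agliardi, E. (1991), "Competing technologies and lock-in by random events", Working Paper 104, Dipartimento di Scienze Economiche, Università di Bologna.

Ahunbay, M. S. and A. Vetta (2020), "The price of anarchy of two-buyer sequential multiunit auctions", arXiv:2007.10131.

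Arthur, W. B. (1989), "Competing technologies, increasing returns, and lock-in by historical events", *Economic Journal* 99, 116–131.

Bergemann, D. and J. Välimäki (1996), "Learning and strategic pricing", *Econometrica* 64, 1125–1149.

Bergemann, D. and J. Välimäki (2000), "Experimentation in markets", *Review of Economic Studies* 67, 213–234.

Besanko, D., U. Doraszelski and Y. Kryukov (2019), "How efficient is dynamic competition? The case of price as investment", *American Economic Review* 109, 3339–3364.

Cowan, R. (1991), "Tortoises and hares: choice among technologies of unknown merit", *Economic Journal* 101, 801–814.

David, P. A. (1985), "Clio and the economics of QWERTY", *American Economic Review* 75(2), 332–337.

Fan, L. and P. W. Glynn (2021), "The fragility of optimized bandit algorithms", arXiv:2109.13595.

Gale, I. and M. Stegeman (2001), "Sequential auctions of endogenously valued objects", *Games and Economic Behavior* 36, 74–103.

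Gittins, J. C. (1979), "Bandit processes and dynamic allocation indices", *Journal of the Royal Statistical Society B* 41, 148–177.

Hagiu, A. and J. Wright (2023), "Data-enabled learning, network effects, and competitive advantage", *RAND Journal of Economics* 54, 638–667.

Katz, M. L. and C. Shapiro (1986), "Technology adoption in the presence of network externalities", *Journal of Political Economy* 94, 822–841.

Liebowitz, S. J. and S. E. Margolis (1990), "The fable of the keys", *Journal of Law and Economics* 33, 1–25.

Liebowitz, S. J. and S. E. Margolis (1995), "Path dependence, lock-in, and history", *Journal of Law, Economics, and Organization* 11, 205–226.

Rothschild, M. (1974), "A two-armed bandit theory of market pricing", *Journal of Economic Theory* 9, 185–202.
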